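# Order-optimal limits on synergy among Hebbian synapses of bounded fan-in storing i.i.d. patterns

Claude

*Autonomous unpublished manuscript*

## Summary

A Hebbian synapse that stores $N$ patterns holds of order $1/N$ nats about each of them. Approximate calculations suggest that ensembles of synapses hold more than the sum of their parts, but leave open how large this synergy can be. We study the exact mutual information for noiseless weights and i.i.d. activities with a bounded density and a finite fourth moment, a class that includes every log-normal law. Among ensembles of fan-in (graph degeneracy) at most $k<N$, we prove that the largest information per synapse about one pattern is of order $1/(N-k)$, with constants depending only on the activity law. The lower bound comes from explicit ensembles with at most $N^5$ synapses. At $k=N-1$ their information is finite, yet it is of order $N$ times the sum of its parts. No ensemble with finite information, whatever its fan-in, exceeds order $N\ln N$ times this sum. For log-normal activities, our examples show that the existing moment-matching formula can be too small by a factor of order $N$.

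## 1 Introduction

Fan and Mysore (2024) proposed measuring memory by the mutual information between a set of synaptic weights and a stored pattern. They approximated this quantity for Hebbian weights and log-normal patterns. In their simulations, $n$ synapses held information roughly proportional to $n^{1.1}/N$, which indicates synergy. They asked whether synergy saturates, which ensemble size maximizes it, and which wiring motifs store the most. These questions concern extremes over all ensembles, whereas the simulations had $n\le20$.

The closest rigorous work treats the weights as selected entries of a Wishart matrix. Bubeck and Ganguly (2018) proved an entropic central limit theorem for the full matrix. Brennan, Bresler and Huang (2021) gave conditions, in terms of small subgraph counts, under which the entries on a graph are close to or far from independent Gaussians. These results do not determine the information about one pattern in the strongly dependent regime.

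A second line of work concerns low-rank matrix completion. It characterizes when selected entries obey an exact algebraic relation (Singer and Cucuringu, 2010; Uhler, 2012), and shows that small degeneracy excludes such relations (Gross and Sullivant, 2018; Bernstein, Blekherman and Sinn, 2020). Completing a matrix by successive substitution is also known to be unstable (Cosse and Demanet, 2021). Exact relations make the information infinite, as we show below. The remaining question is how much information is possible without them.

Here, we answer that question up to constants for every fan-in below $N$, assuming i.i.d. activities. Fan-in $k$ can act as if it removed $k$ of the interfering patterns, and it can do no more. The main work is the construction, which turns the instability of successive substitution into stored information. We know of no earlier proof that finite synergy can grow with $N$, and of no earlier upper bound uniform over ensembles.

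## 2 Analytical framework: Information as an increment of entropy

Let $x_i^a$ be the activity of neuron $i$ in pattern $\mathbf x^a$. **Throughout, the $x_i^a$ are independent copies of a variable $\xi$ with a bounded density and a finite fourth moment.** Rescaling does not affect information, so we take $\operatorname{Var}\xi=1$. We write $\mu=\mathbb E\xi$, and $h_\xi$ for the differential entropy of $\xi$. Positive constants $c,C$ depend only on the law of $\xi$ and may change between lines.

An ensemble is a simple graph $G$ with $n\ge1$ edges. After $r$ patterns, its weights are
$$\mathbf w^{(r)}=\Big(\sum_{a=1}^r x_i^ax_j^a\Big)_{ij\in G}.$$
Put $h_r=h(\mathbf w^{(r)})$ and $MI_N(G)=MI(\mathbf w^{(N)};\mathbf x^1)$, in nats, with $N\ge2$. All patterns give the same value by symmetry.

We say that $G$ has **fan-in at most $k$** if its neurons can be ordered so that each has at most $k$ earlier neighbors, called its parents. The ordering is only bookkeeping, since the weights remain symmetric. All proofs are in Methods.

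### 2.1 Information in ensembles of bounded fan-in

Fan and Mysore observed that $MI_N=h_N-h_{N-1}$. We combine this with the known concavity of entropy along a random walk (Kaimanovich and Vershik, 1983; Kontoyiannis and Madiman, 2014).

**Proposition 1.1.** *Every ensemble satisfies $h_r\le\frac n2\ln r+Cn$. If $h_r$ is finite and $r<N\le r'$, then*
$$\frac{h_{r'}-h_{N-1}}{r'-N+1}\le MI_N(G)\le\frac{h_N-h_r}{N-r},\qquad MI_N(G)\ge\frac{n\ln2}{2(N-1)}.\tag{1}$$

**Proposition 1.2.** *If $G$ has fan-in at most $k<N$, then*
$$\frac{cn}{N}\le MI_N(G)\le\frac{Cn}{N-k}.$$

In particular, the information per synapse has order $1/N$ for a single synapse and for every ensemble of fan-in at most $N/2$, however large.

### 2.2 Information in arbitrary ensembles

The generic completion rank $g(G)$ is the least $r$ for which the polynomial map $(\mathbf x^1,\dots,\mathbf x^r)\mapsto\mathbf w^{(r)}$ has a Jacobian of rank $n$ at some point.

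**Proposition 2.** *If $N\le g(G)$, then $MI_N(G)=\infty$. If $N>g(G)$, then*
$$MI_N(G)\le\frac{n\,(\frac12\ln N+C)}{N-g(G)}.$$

For example, the weights of $K_{N,N}$ form a singular matrix after $N-1$ patterns, so $g(K_{N,N})\ge N$. Fan-in $N$ therefore already permits infinite information.

### 2.3 Information in an ensemble of deep chains

Fix integers $1\le L\le p$ and put $m=2p$. The ensemble $G_{p,L}$ consists of $p^2$ identical modules that share a set of parentless **source** neurons. The sources form a block $S$ of $m$ neurons and blocks $A_0,\dots,A_L$ of $p$ neurons each.

Each module has its own **relay** blocks $R_1,\dots,R_L$ and **chain** blocks $Y_0,\dots,Y_L$, all of $p$ neurons. The block $Y_0$ is divided into $L$ nonempty parts of size at most $\lceil p/L\rceil$. A module thus has $3L$ **groups**, wired as follows.

| Group | Parents of every neuron in the group |
|---|---|
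| $R_i$, for $1\le i\le L$ | $S$ |
| part $i$ of $Y_0$, for $1\le i\le L$ | $A_0\cup R_i$ |
| $Y_t$, for $1\le t\le L$ | $A_t\cup Y_{t-1}$ |

The fan-in is at most $m$, and $n=2p^4(2L+1)$. We compare the entropy per synapse with
$$\beta=h_\xi+\frac{\ln m!}{2m}.$$
For large $m$, this is approximately the entropy per synapse of a neuron's incoming weights after $m$ patterns, given its parents' activities.

**Proposition 3.1.** *For every $\eta>0$ there are $\kappa\in(0,\frac12]$ and $p_0$ such that, for $p\ge p_0$, $s\ge0$ and $(s+1)L\le\kappa p$, the ensemble $G_{p,L}$ satisfies*
$$h_{m+s}\le n(\beta+\eta).$$

**Proposition 3.2.** *There are $c_0>0$ and $L_0$ such that, for $L_0\le L\le p$ and $r\ge m+\lceil p/L\rceil$, the ensemble $G_{p,L}$ satisfies*
$$h_r\ge n(\beta+c_0).$$

The intuition is as follows. Because the sources are shared, revealing them costs little entropy per synapse. With few patterns beyond $m$, the sources and weights determine each block up to a low-rank error, and the entropy stays near $n\beta$. With $\lceil p/L\rceil$ extra patterns, the relays no longer determine $Y_0$. The chain expands this uncertainty exponentially in order $p^2$ directions, which produces order $p^2$ nats of extra entropy in every layer. By (1), such a rapid rise in entropy forces large mutual information.

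## 3 Results

### 3.1 Relationship between the information per synapse and the fan-in

**Proposition 4 (main result).** *For all integers $1\le k<N$,*
$$\frac{c}{N-k}\ \le\ \sup_{G\text{ of fan-in at most }k}\frac{MI_N(G)}{n}\ \le\ \frac{C}{N-k}.$$
*The lower bound holds for an explicit ensemble with at most $N^5$ synapses.*

At $k=N-1$, the information per synapse about each pattern stays bounded away from zero as $N$ grows. This happens even though the weights have a joint density both before and after that pattern is stored.

### 3.2 The largest finite synergy

Define the synergy ratio
$$\operatorname{Syn}_N(G)=\frac{MI_N(G)}{\sum_{ij\in G}MI(w^{(N)}_{ij};\mathbf x^1)}.$$

**Proposition 5.** *Over ensembles of fan-in at most $k<N$, the supremum of $\operatorname{Syn}_N$ lies between $cN/(N-k)$ and $CN/(N-k)$. Over all ensembles with finite information, it lies between $cN$ and $CN\ln N$.*

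### 3.3 The log-normal approximation misses this synergy

Let $\widehat{MI}_N(G)$ be the moment-matching approximation in Proposition 3 of Fan and Mysore (2024).

**Proposition 6.** *If $\xi$ is log-normal and $N\ge3$, every ensemble satisfies $\widehat{MI}_N(G)\le2n/(N-2)$. Consequently, for each fixed log-normal law and all large $N$, there is an ensemble with*
$$cN\,\widehat{MI}_N\le MI_N<\infty\qquad\text{and}\qquad MI_N-\widehat{MI}_N\ge cn.$$

## 4 Discussion

### 4.1 Synergy and wiring

Fan and Mysore expected synergy to level off in large ensembles. For i.i.d. activities, it is indeed bounded independently of $n$ and $N$ when the fan-in is at most a fixed fraction of $N$ below one. As the fan-in approaches $N$, the largest ratio grows like $N/(N-k)$, and at fan-in $N$ it is infinite. Size alone therefore cannot produce large synergy. Our examples have depth of order $N/(N-k)$, although we have not proved that depth is necessary.

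### 4.2 Scaling laws and approximation error

At fixed $N$, Proposition 2 shows that the information is either infinite or at most linear in $n$. In the i.i.d. model, a fit such as $n^{1.1}$ cannot persist as $n\to\infty$ with $N$ fixed. Proposition 6 shows that the approximation error can be linear in $n$ at any fixed variance, however small. This exceeds the $\sqrt n$ scaling suggested heuristically by Fan and Mysore.

### 4.3 Assumptions and considerations

The upper bounds require i.i.d. activities, and we make no such claim for correlated patterns. The examples already lie within the model of Fan and Mysore. We have not optimized constants, and without a fan-in restriction a factor $\ln N$ remains between our bounds.

Exact weights matter. If a discrete readout of the weights has entropy at most $bn$, independence and symmetry of the patterns limit its information about each pattern to $bn/N$. Reading a constant amount per synapse and per pattern thus requires order $N$ digits per weight. Our results describe the limits of this information measure and do not supply a biological retrieval mechanism.

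## 5 Methods

### 5.1 Notation and quoted results

An *i.i.d. matrix* or vector has independent entries distributed as $\xi$. A *frame* is a matrix with orthonormal columns. We write $\operatorname{vol}B=\det(B^TB)^{1/2}$, $\Pi_B$ for the orthogonal projection onto the column space of $B$, and $\sigma_i(B)$ for its decreasing singular values. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $H$ denotes discrete entropy.

We use four published results. In (A) and (B), $y$ is an i.i.d. vector.

- **(A)** For every unit vector $v$, the density of $v^Ty$ is bounded by $\sqrt2$ times the supremum of the density of $\xi$ (Rudelson and Vershynin, 2015).
- **(B)** For a frame $U$ with $j$ columns, $h(U^Ty)\ge jh_\xi$ (Zamir and Feder, 1993).
- **(C)** A $2p\times p$ i.i.d. matrix $Y$ satisfies $\mathbb E\|Y-\mathbb EY\|\le C\sqrt p$ (Latała, 2005).
- **(D)** For independent, identically distributed $V,V'\in\mathbb R^n$ with finite entropy and variance, $h(V+V')\ge h(V)+\frac n2\ln2$ (the entropy power inequality; Cover and Thomas, 2006).

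### 5.2 Three lemmas

**Lemma 1 (volumes).** *Let $Y$ be an $r\times j$ i.i.d. matrix, $U$ a fixed $r\times i$ frame with $j\le i$, and $y\in\mathbb R^r$ an i.i.d. vector independent of $Y$. Then:*

*(a) $\mathbb E\ln\operatorname{vol}(U^TY)\ge\frac12\ln\frac{i!}{(i-j)!}-C\sqrt j$.*

*(b) If $i=j$, then $\mathbb E\det(U^TY)^2\le j!\,(1+\mu^2r)$.*

*(c) $h(Y^Ty\mid Y)\ge jh_\xi+\frac12\ln\frac{r!}{(r-j)!}-C\sqrt j$.*

**Proof.** Let $\Pi$ be a fixed orthogonal projection of rank $l\ge1$, and put $V=|\Pi y|^2$. Expanding around $\mu\mathbf1$ gives $\mathbb EV=l+\mu^2|\Pi\mathbf1|^2$ and $\operatorname{Var}V\le C\,\mathbb EV$. Hence $u=V/\mathbb EV$ has variance at most $C/l$.

On $\{u\ge\frac12\}$, we have $\ln(V/l)\ge\ln u\ge-2|u-1|$. The complementary event has probability at most $C/l$. On it, $\ln(V/l)\ge-\ln l-2\ln^-|v^Ty|$, where $v$ is a unit vector in the range of $\Pi$. By (A), $\mathbb E(\ln^-|v^Ty|)^2\le C$. Cauchy–Schwarz now gives
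$$\mathbb E\ln V\ge\ln l-C/\sqrt l.$$
Apply this to the successive Gram–Schmidt distances of the columns of $U^TY$. Their projections have ranks $i,\dots,i-j+1$, and summing proves (a).

A square matrix with $j$ independent columns distributed as $z$ has expected squared determinant $j!\det\mathbb Ezz^T$. Here $\mathbb Ezz^T=I+\mu^2U^T\mathbf1\mathbf1^TU$, which proves (b). Finally, (B) gives $h(Y^Ty\mid Y)\ge jh_\xi+\mathbb E\ln\operatorname{vol}Y$, so (c) follows from (a). ∎

The next lemma supplies the expansion. Exponential growth of random matrix products is classical (Furstenberg, 1963). We need it in a fixed fraction of all directions, uniformly in the dimension.

**Lemma 2 (expansion).** *There is $\delta\in(0,1)$ such that the following holds for all large $p$, with $q=\lceil\delta p\rceil$. Let $A,Y$ be independent $2p\times p$ i.i.d. matrices, let $U=U(A)$ be a frame spanning $\ker A^T$, and let $F$ be any fixed $2p\times q$ frame. Then*
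$$\mathbb E\ln\operatorname{vol}\big((Y^TU)^{-1}Y^TF\big)\ge q.$$

**Proof.** All constants below are uniform over $1\le q\le p$. Put $P=Y^TU$ and $Q=Y^TF$. We first show that
$$\mathbb E\ln\det(F^T\Pi_YF)\ge-Cq-\ln p.\tag{2}$$
We have
$$\det(F^T\Pi_YF)=\det\big(Q^T(Y^TY)^{-1}Q\big)\ge\frac{\det(Q^TQ)}{\prod_{i\le q}\sigma_i(Y)^2}.$$
Take $\lfloor p/q\rfloor$ disjoint square blocks of rows of $Q$. Concavity of $\ln\det$ and Lemma 1(a) give
$$\mathbb E\ln\det(Q^TQ)\ge q\ln\lfloor p/q\rfloor+\ln q!-C\sqrt q\ge q\ln p-Cq.$$
Since $\mathbb EY$ has rank at most one, $\sigma_2(Y)\le\|Y-\mathbb EY\|$. Also $\mathbb E\sigma_1(Y)\le Cp$. By (C) and Jensen's inequality, the expected logarithm of the denominator is at most $q\ln p+Cq+\ln p$. This proves (2), which also holds with $A$ in place of $Y$.

Now define
$$K=Q^T(PP^T)^{-1}Q,\qquad\Lambda=UU^T+FF^T,\qquad D=PP^T+QQ^T=Y^T\Lambda Y.$$
Then $\det(I+K)=\det D/(\det P)^2$. Since $\Lambda\preceq2I$,
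$$K(I+K)^{-1}=Q^TD^{-1}Q\succeq\tfrac12F^T\Pi_YF.$$

The nonzero eigenvalues of $\Lambda$ are those of the Gram matrix of $[U,F]$. Almost surely there are $p+q$ of them, each is at most $2$, and their product is $\det(F^T\Pi_AF)$. Let $V=V(A)$ be a corresponding frame of eigenvectors. Cauchy–Binet gives
$$\det D\ge2^{-q}\det(F^T\Pi_AF)\operatorname{vol}(V^TY)^2.$$
Combining these relations,
$$\det K\ge4^{-q}\det(F^T\Pi_YF)\det(F^T\Pi_AF)\,\frac{\operatorname{vol}(V^TY)^2}{(\det P)^2}.$$
Apply (2) to the two projection determinants. Conditionally on $A$, apply Lemma 1(a) to the numerator, and Lemma 1(b) with Jensen's inequality to the denominator. This yields
$$\mathbb E\ln\det K\ge\ln\binom{p+q}{q}-Cq-C\sqrt p\ge q\ln(p/q)-Cq-C\sqrt p.$$
For small $\delta$ and then large $p$, this is at least $2q$. Finally, $\det K=\operatorname{vol}(P^{-1}Q)^2$. ∎

The last lemma says that knowing the parents up to low rank is almost as good as knowing them exactly. It uses a low-rank net, as in Candès and Plan (2011), and the standard device of resampling from a posterior.

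**Lemma 3 (low-rank uncertainty).** *For every $\eta>0$ there is $\theta\in(0,1)$ such that the following holds for all large $m$. Let $M,M'$ be $m\times m$ i.i.d. matrices, possibly dependent on each other. Suppose that, with probability at least $1-\theta$, $M-M'$ is within Frobenius distance $1$ of a matrix of rank at most $\theta m$. Let $y_1,\dots,y_j$ be i.i.d. vectors independent of $(M,M')$. Let $e_1,\dots,e_j$ be any random vectors with $\mathbb E|e_i-\mathbb Ee_i|^2\le\theta m^2$. Then*
$$h\big((M^Ty_i+e_i)_{i\le j}\mid M'\big)\le jm(\beta+\eta)+\eta m^2.$$

**Proof.** Constants $C$ do not depend on $\theta$, and $m$ is taken large in terms of $\theta$.

*Side information.* A matrix of rank at most $\theta m$ and Frobenius norm at most $m/\sqrt\theta$ factors as $UV$, with inner dimension $\lfloor\theta m\rfloor$, $\|U\|\le1$ and $\|V\|_F\le m/\sqrt\theta$. Cover both balls by volumetric nets of relative radius $\theta$. The products of net points, together with $0$, form a set $\mathcal N$ with
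$$\ln|\mathcal N|\le1+2\theta m^2\ln(3/\theta).$$
This set approximates every such matrix within Frobenius distance $2\sqrt\theta\,m$.

Let $\zeta_1$ be a nearest point of $\mathcal N$ to $M-M'$. The error never exceeds $\|M-M'\|_F$, whose fourth moment is at most $Cm^4$. By the hypothesis and Markov's inequality, the error exceeds $2\sqrt\theta\,m+1$ with probability at most $C\theta$. Therefore
$$\mathbb E\|M-M'-\zeta_1\|_F^2\le C\sqrt\theta\,m^2.$$
Let $\zeta_2=\lfloor M^T\mathbf1\rfloor$, coordinatewise, and $\zeta=(\zeta_1,\zeta_2)$. Then $H(\zeta)\le2\theta m^2\ln(3/\theta)+Cm\ln m$.

Using fresh randomness, draw $M''$ from the conditional law of $M$ given $(M',\zeta)$. It is an i.i.d. matrix, and
$$\mathbb E\|M-M''\|_F^2\le C\sqrt\theta\,m^2,\qquad|(M-M'')^T\mathbf1|^2\le m.\tag{3}$$
The entropy in the statement is at most $H(\zeta)+\sum_ih(M^Ty_i+e_i\mid M'')$.

*One summand.* Drop the index and put $\tilde y=y-\mu\mathbf1$. Up to a shift determined by $M''$, the vector $M^Ty+e$ equals $M''^T\tilde y+f$, where $f=(M-M'')^Ty+e-\mathbb Ee$. Since $y$ is independent of $(M,M'')$, (3) gives $\mathbb E|f|^2\le C\sqrt\theta\,m^2$.

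Put $\tau=\theta^{1/6}$. Obtain $T$ from $M''^T$ by replacing each singular value $\sigma_i$ with $t_i=(\sigma_i^2+\tau^2m)^{1/2}$. Expanding in minors and using Lemma 1(b),
$$\mathbb E(\det T)^2\le(1+\mu^2m)\sum_{i=0}^m\binom mi^2(m-i)!\,(\tau^2m)^i\le(1+\mu^2m)\,m!\,e^{2\tau m}.$$
The last step bounds the $i$th term by $m!\,(\tau m)^{2i}/(i!)^2$. With Jensen's inequality and Lemma 1(a), this gives
$$\mathbb E\ln|\det T|\le\tfrac12\ln m!+2\tau m,\qquad\mathbb E\sum_i\ln(t_i/\sigma_i)\le3\tau m.$$
Write $T^{-1}(M''^T\tilde y+f)=\tilde y+z$. Since $(1-u)^2\le-\ln u$ on $(0,1]$,
$$\mathbb E|z|^2\le2\,\mathbb E\sum_i(1-\sigma_i/t_i)^2+\frac{2\,\mathbb E|f|^2}{\tau^2m}\le C\tau m.$$

Let $\omega(t)$ be the supremum of $h(\xi+z')-h_\xi$ over all scalar $z'$ coupled to $\xi$ with $\mathbb Ez'^2\le t$. Then $\omega(t)\to0$ as $t\to0$. Indeed, second moments converge, and relative entropy with respect to a Gaussian is weakly lower semicontinuous.

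For an independent uniform coordinate $J$, subadditivity and concavity of entropy give
$$h(\tilde y+z)\le m\,h(\tilde y_J+z_J)\le m\big(h_\xi+\omega(C\tau)\big).$$
Each summand is therefore at most $m(\beta+2\tau+\omega(C\tau))$. Choosing $\theta$ small completes the proof. ∎

### 5.3 Proofs for propositions

**Proof of Proposition 1.1.** Each weight has variance $r(1+2\mu^2)$, so the Gaussian entropy bound gives the first claim. Storing another pattern adds an independent vector. Hence $h_j$ is nondecreasing and, by data processing, $MI_j$ is nonincreasing.

Given $\mathbf x^1$, the vector $\mathbf w^{(j)}$ is a translate of a copy of $\mathbf w^{(j-1)}$. Thus $MI_j=h_j-h_{j-1}$ for $j>r$, and summing gives the two-sided bound in (1). For the last bound, take $r'=2N-2$ and use (D). ∎

**Proof of Proposition 1.2.** Let $r\ge k$. Reveal the incoming weights one neuron at a time, as in Bubeck and Ganguly (2018) and Brennan et al. (2021). Conditioning on all earlier activities only reduces entropy. By Lemma 1(c) and $r!/(r-j)!\ge(r/e)^j$, a neuron with $j$ parents contributes at least $\frac j2\ln r-Cj$. Hence $h_r\ge\frac n2\ln r-Cn$.

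Apply (1) with $r=\max(k,\lfloor N/2\rfloor)$, for which $N/r\le3$ and $N-r\ge(N-k)/2$. ∎

**Proof of Proposition 2.** Put $\phi(x)=(x_ix_j)_{ij\in G}$. Let $\rho_r$ be the maximal dimension of $\sum_{a\le r}\operatorname{im}D\phi(\mathbf x^a)$. This is the rank of the Jacobian of $\mathbf w^{(r)}$ almost everywhere.

Suppose $N\le g(G)$, so that $\rho_{N-1}<n$. A subspace attaining $\rho_{N-1}$ misses the coordinate vector of some edge $ij$. That vector lies in the image of $D\phi$ at the $i$th standard basis vector, so $\rho_N>\rho_{N-1}$.

The image $\mathcal Z$ of the $(N-1)$-pattern map is semialgebraic of dimension $\rho_{N-1}$. The preimage of any translate of $\mathcal Z$ under the $N$-pattern map therefore has empty interior. Being semialgebraic, it is a null set. The event $\{\mathbf w^{(N)}-\phi(\mathbf x^1)\in\mathcal Z\}$ thus has probability one under the joint law and zero under the product of the marginals. Hence $MI_N=\infty$.

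Now suppose $N>g=g(G)$. Choose $n$ activities for which the Jacobian minor $J$ of $\mathbf w^{(g)}$ is a nonzero polynomial, and condition on the others. By Bézout's theorem, each weight vector has at most $2^n$ preimages with $J\ne0$. Specifying the preimage costs at most $n\ln2$ nats, so change of variables gives
$$h_g\ge nh_\xi+\mathbb E\ln|J|-n\ln2.$$

We bound the middle term by the usual leading-coefficient argument for Mahler measure. Bounded density gives $\mathbb E\ln|\xi-z|\ge-C$ for every $z\in\mathbb C$. Suppose $J$ has degree $l$ in one variable, with leading coefficient $J_1$. Factoring in that variable gives $\mathbb E\ln|J|\ge\mathbb E\ln|J_1|-Cl$. Repeat with $J_1$. The degrees used sum to at most $\deg J=n$, and the final coefficient is a nonzero integer. Hence $h_g\ge-Cn$, and (1) finishes the proof. ∎

In the next two proofs, the name of a block or group also denotes its matrix of activities in the **first $m$ patterns**, with one column per neuron. Put $\nu=(2L+1)p^2$, so that a module has $2\nu$ synapses.

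**Proof of Proposition 3.1.** Take $\theta$ from Lemma 3 with $\eta'=\eta/5$, and set $\kappa=\theta/(3+2\mu^2)$.

Round the entries of $S,A_0,\dots,A_L$ down to multiples of $\varepsilon=p^{-7L-9}$, and call the result $\hat S$. For large $p$,
$$H(\hat S)\le CL^2p^2\ln p\le\eta'n,\qquad h_{m+s}\le H(\hat S)+p^2\,h(\text{weights of one module}\mid\hat S).\tag{4}$$
Reveal the incoming weights of a module's groups in the order of the table. A group $B$ with parent matrix $M$ has weights
$$W_B=M^TB+E_B,$$
where $E_B$ comes from the last $s$ patterns. The matrix $E_B$ has rank at most $s$, and each of its columns has total variance $ms(1+2\mu^2)\le\theta m^2$.

Fix the current group, and let $\mathcal F$ consist of $\hat S$ and the weights already revealed. Using fresh randomness, resample the activities of all sources and earlier groups from their conditional law given $\mathcal F$. Mark the resampled quantities with primes. The two configurations have the same law, the same rounded sources and the same earlier weights. For every earlier group $B$, with parent matrix $M$, this gives
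$$B-B'=M^{-T}\big[(M'-M)^TB'+E_B'-E_B\big].\tag{5}$$

The quantity $\|M^{-1}\|_F^2$ is the sum of the inverse squared distances from each column of $M$ to the span of the others. So (A) gives $\Pr(\|M^{-1}\|>p^4)\le Cp^{-2}$. Markov's inequality gives $\Pr(\|B'\|>p^2)\le Cp^{-2}$. With probability at least $1-C/p$, none of these events occurs for any earlier group.

On that event, suppose $M-M'$ is within Frobenius distance $e$ of rank at most $j$. By (5), $B-B'$ is within $p^6e$ of rank at most $j+2s$. Source blocks start at rank $0$ and error at most $m\varepsilon$. The successive rank bounds are $2s$ for a relay block, $4s$ for a part of $Y_0$, and $4sL+2st$ for $Y_t$.

Each parent matrix is assembled from at most $L+1\le p$ pieces and lies at most $L+1$ steps from the sources. Its error is thus at most $p^{7(L+1)}m\varepsilon\le1$, and its rank bound is at most $6sL\le\theta m$.

The current group's activities are independent of both versions of its parent matrix. Lemma 3 therefore bounds the right side of
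$$h(W_B\mid\mathcal F)=h(W_B\mid\mathcal F,M')\le h(W_B\mid M').$$
Summing over the $3L$ groups, the module has conditional entropy at most
$$2\nu(\beta+\eta')+3L\eta'm^2\le2\nu(\beta+4\eta').$$
Substituting in (4) completes the proof. ∎

**Proof of Proposition 3.2.** Given all source activities, the modules are independent. It suffices to show that each has conditional entropy at least $2\nu(\beta+c_0)$. A module has $\nu$ synapses that touch a relay and $\nu$ others, which we call chain synapses. We reveal the chain weights first and the relay weights second.

*Step 1: Relay weights.* Condition on all source and chain activities. Relay neurons are mutually nonadjacent, and each has $j$ neighbors for some $j$ with $m\le j\le m+\lceil p/L\rceil\le r$. By Lemma 1(c) and the monotonicity of $(\ln j!)/j$, such a neuron contributes at least $j\beta-C\sqrt p$. Thus
$$h(\text{relay weights}\mid\text{chain weights, sources})\ge\nu\beta-CLp^{3/2}.\tag{6}$$

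*Step 2: Coordinates for the chain.* Condition on the sources and on all patterns after the first $m$. Up to known shifts, the chain weights are
$$\mathcal W=\big((A_t^TY_t)_{0\le t\le L},\ (W_t)_{1\le t\le L}\big),\qquad W_t=Y_{t-1}^TY_t.$$
Let $U_t=U(A_t)$ be a frame spanning $\ker A_t^T$, and define the $p\times p$ matrices
$$Z_t=U_t^TY_t,\qquad P_t=Y_t^TU_{t+1}\quad(t<L),\qquad Q_t=Y_t^TU_{t-1}\quad(t\ge1).$$
Take $q$ from Lemma 2. Let $\alpha_0=\gamma_0$ consist of the first $q$ columns of $I_p$, and set
$$\alpha_t=P_{t-1}^{-1}\gamma_{t-1},\qquad\gamma_t=Q_t\alpha_{t-1}.$$

Let $\Gamma_1,\Gamma_2$ be fresh independent $p\times q$ standard Gaussian matrices. Let $T_0$ list the entries of $Z_0$ outside its upper left $q\times q$ corner, and put $T_L=\Gamma_1^TZ_L\Gamma_2/p$. For fixed $A=(A_t)$ and $\Gamma=(\Gamma_1,\Gamma_2)$, consider
$$\Psi:(Y_0,\dots,Y_L)\longmapsto(\mathcal W,T_0,T_L).$$
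Both sides have dimension $2(L+1)p^2$. For almost every $(A,\Gamma)$, the set $\Omega$ on which all $P_t$, all $Q_t$, $\Gamma_1^T\alpha_L$ and $\Gamma_2^T\gamma_L$ are invertible has full measure.

*Step 3: $\Psi$ is injective on $\Omega$.* Suppose $Y,Y'\in\Omega$ have the same image. Then $Y_t'-Y_t=U_t\Delta_t$ for some matrices $\Delta_t$. Expanding $W_t'-W_t=0$ in two ways gives
$$P_{t-1}\Delta_t=-\Delta_{t-1}^TQ_t'^T,\qquad P_{t-1}'\Delta_t=-\Delta_{t-1}^TQ_t^T.\tag{7}$$
Writing $\operatorname{col}$ for column space, these identities imply, respectively,
$$\operatorname{col}\Delta_t\subseteq P_{t-1}^{-1}\operatorname{col}\Delta_{t-1}^T,\qquad\operatorname{col}\Delta_t^T\subseteq Q_t\operatorname{col}\Delta_{t-1}.$$
Equality of $T_0$ means that $\Delta_0$ is supported on the corner. By induction, $\operatorname{col}\Delta_t\subseteq\operatorname{col}\alpha_t$ and $\operatorname{col}\Delta_t^T\subseteq\operatorname{col}\gamma_t$. Hence $\Delta_L=\alpha_LX\gamma_L^T$ for a $q\times q$ matrix $X$. Equality of $T_L$ forces $X=0$. Reading (7) backwards then gives $\Delta_t=0$ for all $t$.

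*Step 4: The Jacobian.* We factor $\Psi$ into three local changes of variables. First, $Y_t\mapsto(A_t^TY_t,Z_t)$ has absolute Jacobian $(\operatorname{vol}A_t)^p$. Second, with all $A_t^TY_t$ fixed,
$$dW_t=dZ_{t-1}^TQ_t^T+P_{t-1}\,dZ_t.$$
So $(Z_0,\dots,Z_L)\mapsto(Z_0,W_1,\dots,W_L)$ is block triangular, with absolute Jacobian $\prod_t|\det P_{t-1}|^p$.

Third, we replace the corner of $Z_0$ by $T_L$. With $\mathcal W$ and $T_0$ fixed, a corner variation $X$ produces $dZ_L=\alpha_LX\gamma_L^T$ for even $L$ and $dZ_L=-\alpha_LX^T\gamma_L^T$ for odd $L$. Since $\operatorname{vol}A_t\,|\det P_{t-1}|=|\det[A_t,Y_{t-1}]|$, we obtain
$$\ln|\det D\Psi|=p\ln\operatorname{vol}A_0+p\sum_{t=1}^L\ln|\det[A_t,Y_{t-1}]|+\Theta,\tag{8}$$
$$\Theta=q\ln|\det\Gamma_1^T\alpha_L|+q\ln|\det\Gamma_2^T\gamma_L|-q^2\ln p.$$
These logarithms are integrable. This follows from Lemma 1(a), which also holds for Gaussian entries, and from $\|P^{-1}\|\le\|P\|^{p-1}/|\det P|$ applied to each $P_t$ and $Q_t$.

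*Step 5: The gain.* Put $a_t=\mathbb E\ln\operatorname{vol}\alpha_t$, so that $a_0=0$. Since
$$\operatorname{vol}\alpha_1\ge\prod_{i\le q}\sigma_i(P_0)^{-1}\ge\big(\|Y_0\|_F^2/q\big)^{-q/2},$$
we have $a_1\ge-\frac q2\ln(Cp^2/q)$. For $1\le t<L$,
$$\alpha_{t+1}=(Y_t^TU_{t+1})^{-1}Y_t^T\,(U_{t-1}\alpha_{t-1}).$$
The last factor is independent of $(Y_t,A_{t+1})$. Write it as a frame times a square matrix of absolute determinant $\operatorname{vol}\alpha_{t-1}$. Lemma 2 gives $a_{t+1}\ge a_{t-1}+q$, and therefore
$$a_L+a_{L-1}\ge a_1+(L-1)q.$$

Next, $\gamma_L=Y_L^TU_{L-1}\alpha_{L-1}$, with $Y_L$ independent of the other factors. Keeping only its first $q$ rows and applying Lemma 1(a) gives
$$\mathbb E\ln\operatorname{vol}\gamma_L\ge a_{L-1}+\tfrac q2\ln q-Cq.$$
By the same lemma, each multiplication by $\Gamma_i^T$ adds at least $\frac q2\ln q-Cq$ to the expected logarithmic volume. Consequently,
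$$\mathbb E\Theta\ge(L-1)q^2-2q^2\ln(p/q)-Cq^2\ge\delta^2Lp^2-Cp^2.\tag{9}$$

*Step 6: Conclusion.* By injectivity and change of variables,
$$h(\mathcal W,T_0,T_L\mid A,\Gamma)=2(L+1)p^2h_\xi+\mathbb E\ln|\det D\Psi|.$$
The pair $(T_0,T_L)$ has $p^2$ coordinates and total second moment at most $Cp^2$, so its entropy is at most $Cp^2$. Apply Lemma 1(a) to the first two terms of (8), and use (9) and $|\beta-\frac12\ln p|\le C$. Since $\Gamma$ is independent of $(\mathcal W,A)$, this gives
$$h(\mathcal W\mid A)\ge\nu\beta+\delta^2Lp^2-Cp^2-CLp^{3/2}.$$
Add (6). As $p\ge L\ge L_0$, the error terms total at most $\delta^2Lp^2/2$ once $L_0$ is large. Since $2\nu\le6Lp^2$, the claim holds with $c_0=\delta^2/12$. ∎

**Proof of Proposition 4.** The upper bound is Proposition 1.2. For the lower bound, take $\kappa,p_0$ from Proposition 3.1 with $\eta=c_0/2$, and set
$$p=\lfloor k/2\rfloor,\qquad s=N-1-2p,\qquad L=\lfloor\kappa p/(s+1)\rfloor.$$
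Then $1\le s+1\le2(N-k)$.

Suppose $L\ge\max(L_0,p_0)$. Use $G_{p,L}$, which has fan-in at most $k$ and $n\le N^5$. Put $b=\lceil p/L\rceil\le C(s+1)$. Propositions 3.1 and 3.2 give
$$h_{N-1}\le n(\beta+c_0/2),\qquad h_{N-1+b}\ge n(\beta+c_0).$$
The entropy $h_{N-1}$ is finite by the proof of Proposition 1.2. Thus (1) gives
$$MI_N\ge\frac{c_0n}{2b}\ge\frac{cn}{N-k}.$$

Otherwise $p\le C(s+1)$, so $N=2p+s+1\le C(N-k)$. A single synapse then satisfies the required bound, by Proposition 1.2. ∎

**Proof of Proposition 5.** By Proposition 1.2, the denominator of $\operatorname{Syn}_N$ lies between $cn/N$ and $Cn/N$. The first claim follows from Proposition 4. The second follows from its case $k=N-1$ and Proposition 2. ∎

**Proof of Proposition 6.** Put $u=e^{\operatorname{Var}\ln\xi}-1$, and let $B$ be the unsigned neuron-by-synapse incidence matrix. For $r$ patterns, the moment-matched covariance of the log-weights is $\Sigma_r=d_rI+b_rB^TB$, with diagonal entries $v_r$, where
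$$v_r=\ln\Big(1+\frac{u^2+2u}{r}\Big),\qquad b_r=\ln\Big(1+\frac ur\Big),\qquad d_r=v_r-2b_r=\ln\Big(1+\frac{u^2(r-1)}{(r+u)^2}\Big).$$
The approximation of Fan and Mysore is then
$$\widehat{MI}_N=n\ln\frac N{N-1}+\frac n2(v_{N-1}-v_N)+\frac12\ln\frac{\det\Sigma_N}{\det\Sigma_{N-1}}.$$
We have $v_{N-1}-v_N\le\ln\frac N{N-1}$ and $b_N\le b_{N-1}$. Also $d_N\le\frac{N-1}{N-2}d_{N-1}$, because $\ln(1+\lambda x)\le\lambda\ln(1+x)$ for $\lambda\ge1$ and $x\ge0$. Hence $\Sigma_N\preceq\frac{N-1}{N-2}\Sigma_{N-1}$, and
$$\widehat{MI}_N\le\frac{3n}{2(N-1)}+\frac n{2(N-2)}\le\frac{2n}{N-2}.$$
Comparing with Proposition 4 at $k=N-1$ proves the remaining claims. ∎
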